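# Acceleration and Its Limits in Distributed Optimization over a Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L$-smooth convex function on a $d$-dimensional set of diameter $D$, when $K$ clients report stochastic gradients in $N$ uses of a Gaussian multiple access channel (MAC). For a scheme carrying $q$ coordinates per channel use, Jha bounded the error by a statistical term plus a smoothness term $LD^2d/(Nq)$. We reduce the smoothness term to $LD^2(d/(Nq))^2$ and prove two lower bounds for it, valid for arbitrary nonlinear encoders, even with feedback. When individual clients are very noisy, the new term is optimal up to a universal constant, however many clients there are. In high dimension it is optimal up to logarithmic factors, even if the clients cooperate. In the second regime we determine the whole min-max error, up to factors that depend on neither $d$ nor $N$.

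## I. Introduction

In over-the-air optimization, a server minimizes a function using gradient estimates that clients transmit simultaneously over a wireless channel. The error has a statistical part, caused by gradient noise, and a smoothness part, caused by the limited number of iterations. Adding clients shrinks only the first, so the second limits large systems. The lower bound of Jha [1] concerns only the statistical part. In this paper we improve the main upper bound of [1] and determine what the channel costs in the smoothness part.

Our upper bound combines an exactly unbiased communication scheme with an accelerated method. Its ingredients are known, and our main contribution is the converse. A natural protocol takes $\sqrt{LD^2/\varepsilon}$ iterations and sends $d$ coordinates in each. It is not clear that these two costs must multiply, since an approximate minimizer has only $d$ coordinates and an encoder may compute any function of its gradient.

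We give two different proofs that they do. The first uses the additive structure of the MAC. If each client is very noisy, the law of the channel output depends on the gradient essentially through a few linear functionals, whatever the encoders do. The second hides a chain of directions behind a product of random matrices. We show that, once the answers to a small random sample of earlier queries are revealed, the rest of the transcript gives almost no help in finding the next direction. Table I summarizes the results.

**Table I.** Rates up to constants, under the hypotheses of the cited theorems. Gradient estimates have norm at most $B$ and variance at most $\sigma^2$. The quantities $q$ and $C$ are defined in (1), and we take $C\le d$.

| Result | Statistical term | Smoothness term |
|---|---|---|
| Upper bound of [1] | $D\sqrt{B\sigma d/(KNq_0)}$ | $LD^2d/(Nq_0)$ |
| Lower bound of [1] | $D\sigma\sqrt{d/(KN\log(1+\mathtt{SNR}))}$ | none |
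| Upper bound (Theorem IV.1) | $D\sigma\sqrt{d/(KNq)}$ | $LD^2(d/(Nq))^2$ |
| Lower bound, noisy clients (Theorem III.4) | | $LD^2(d/(Nq))^2$ |
| Lower bound, high dimension (Theorem III.5) | | $LD^2(d/(NC))^2/\ln^5(2NC/d)$ |

The closest work is [1] and its single-client predecessor [4]. The statistical cost of communication is also studied in [5], [6], and acceleration over a MAC appears in [7]. Lower bounds on the smoothness term are known for restricted kinds of observations. He et al. [8] prove them for a worst-case compressor, whereas our encoders are chosen by the protocol designer. Dorn et al. [2] prove them for function values, and our first converse is a reduction to their theorem.

Several ideas come from other areas. That additive protocols behave like linear sketches is a theme of [9], and our pigeonhole step is in the style of inverse Littlewood–Offord theory [10]. The second converse uses thresholded chains [11], conditioning on matrix-vector queries [12], and the control of Fisher information by channel information [13]. Revealing a little of an oracle to neutralize advice about it is analogous to presampling [14].

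Section II gives the model and Section III the lower bounds. Section IV presents the scheme, Section V contains the proofs, and Section VI concludes.

## II. Setup

We use the model of [1]. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. We write $\|\cdot\|$ for Euclidean and operator norms, $\mathsf P_E$ for the orthogonal projection onto $E$, and $\mathsf P_E^\perp=I-\mathsf P_E$.

### A. Functions and gradient estimates

The function $f$ is convex and $L$-smooth on a closed convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. Given a query $x\in\mathcal X$, the clients draw fresh independent estimates satisfying
$$\mathbb E\hat g_k=\nabla f(x),\qquad \mathbb E\|\hat g_k-\nabla f(x)\|^2\le\sigma^2,\qquad \|\hat g_k\|\le B,$$
where $0<\sigma\le B$.

### B. Communication schemes and the multiple access channel

Client $k$ sends $\varphi_k(\hat g_k,U)\in\mathbb R^\ell$, where $U$ is public randomness and $\mathbb E\|\varphi_k\|^2\le\ell P$. The server receives
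$$Y=\sum_k\varphi_k+Z,\qquad Z\sim\mathcal N(0,\sigma_z^2I_\ell).$$
Put $\mathtt{SNR}=KP/\sigma_z^2$ and
$$C=\ln(2+K\,\mathtt{SNR}),\qquad q(\Lambda)=\min\Big\{d,\ 1+\frac{\ln(1+\mathtt{SNR})}{\Lambda}\Big\}.\tag{1}$$

### C. Over-the-air optimization

A protocol makes $T$ adaptive queries, with $T\ell\le N$, and outputs $\bar x\in\mathcal X$. Let $\mathcal E^*$ be the min-max value of $\mathbb Ef(\bar x)-\min_{\mathcal X}f$, for the worst set $\mathcal X$.

Our lower bounds also allow the encoders to depend on the time and on all earlier channel outputs. As in [1], clients keep no private record of earlier gradient estimates.

## III. Preliminaries and Information-Theoretic Lower Bounds

### A. Benchmarks from prior results

**Theorem III.1** ([1, Theorems III.3 and IV.3]). If $N\ge d/(K\log(1+\mathtt{SNR}))$, then
$$\mathcal E^*\gtrsim\frac{D\sigma}{\sqrt{KN}}\sqrt{\frac d{\min\{d,\log(1+\mathtt{SNR})\}}}.\tag{2}$$
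Let $\Gamma=\log\big(1+\sqrt{K\,\mathtt{SNR}/(2\ln(KN^{1.5}))}\big)$, $p=\lfloor\Gamma/\log K\rfloor$, $p'=\lfloor\Gamma/(\log K+\log\log N)\rfloor$ and $1/q_0=1/p+1/p'$. If $K\ge B^2d/\sigma^2$ and $1\le p,p'\le d$, then
$$\mathcal E^*\lesssim\frac{D\sqrt{B\sigma}}{\sqrt{KN}}\sqrt{\frac d{q_0}}+\frac{LD^2d}{Nq_0}.\tag{3}$$

We use [2, Theorem 2.1] in the following form.

**Theorem III.2.** There is $c>0$ such that the following holds for $0<\varepsilon\le cLR^2$. Suppose a randomized algorithm queries exact function values and has expected error at most $\varepsilon$ on every convex $L$-smooth function on $\mathbb R^d$ with a minimizer of norm at most $R$. Then it needs at least $cd\min\{d,\sqrt{LR^2/\varepsilon}\}$ queries.

### B. A general convergence bound

**Lemma III.3** (Lan [3]). Given conditionally unbiased gradient estimates with mean square error at most $\alpha^2$, the accelerated method AC-SA with $T$ queries in $\mathcal X$ has expected error $\lesssim D\alpha/\sqrt T+LD^2/T^2$.

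### C. Lower bounds for over-the-air optimization

**Theorem III.4** (Noisy clients). There is a universal $c$ with the following property. Let $\sigma\ge(2d)^cLD$, $q=q(\ln(\sigma/(LD)))$ and $d\le Nq\le d^2/c$. Then, for every $K$,
$$\mathcal E^*\gtrsim LD^2\Big(\frac d{Nq}\Big)^2.$$

As $K\to\infty$, the clients collectively know the gradient exactly. The proof therefore has to use the fact that they encode separately and the channel adds their codewords. The next bound does not use this fact, and it allows $\sigma$ to be much smaller than $LD$.

**Theorem III.5** (High dimension). There is a universal $c$ with the following property. Let $LD\le B$, $\kappa=1+KL^2D^2/\sigma^2$ and $\mu=N\min\{1,C/d\}\ge1$. If $d\ge\kappa^4(2\mu)^c+4\ln K$, then
$$\mathcal E^*\gtrsim\frac{LD^2}{\mu^2\ln^5(2\mu)}.$$
This holds even if every encoder sees all $K$ current estimates.

## IV. A Communication Scheme for Accelerated Optimization

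Accelerated methods accumulate bias, so we make the decoded gradient exactly unbiased, channel errors included. Fix a target accuracy $\alpha\in[\sigma/\sqrt K,B]$ and put $K'=\lceil\sigma^2/\alpha^2\rceil\le K$. All random choices are fresh in each iteration.

*Quantization.* By [17], there is $\mathbf F\in\mathbb R^{d\times2d}$ with $\mathbf F\mathbf F^\top=I$ such that every $g$ equals $\mathbf Fa$ for some $a$ with $\|a\|_\infty\lesssim\|g\|/\sqrt d$. Such representations were used for mean estimation in [19]. Each client rounds its coefficients, independently and without bias, to integer multiples of $\alpha/\sqrt d$. A sum of $K'$ of these integers lies in $[-W,W]$, where $W=\lceil cK'B/\alpha\rceil\ge K'$. Put $w=2W+1$.

*Encoding.* If $\mathtt{SNR}<w^{16}$, we skip quantization. Every client sends $\sqrt{dP}\,\hat g_k/B$, and the server rescales the output to estimate the average.

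Otherwise let $p=\lfloor\ln\mathtt{SNR}/(16\ln w)\rfloor$ and fix a prime $Q\in[w^p,2w^p]$. A public random set of $K'$ clients is active. As in [1], each active client packs groups of $p$ integers into one integer in base $w$. It multiplies this by a public uniform nonzero residue modulo $Q$. It then sends the representative in $(-Q/2,Q/2)$, scaled by $2\sqrt{PK/K'}/Q$. The expected power is at most $P$.

*Decoding.* The server rounds to the nearest multiple of the scale and reduces modulo $Q$, as in computation coding [18]. It divides by the multiplier and reads off $p$ digits in $[-W,W]$, using zeros if the residue has no such expansion. Let $e$ be the integer rounding error and $\beta=\frac Q{Q-1}\Pr(e\not\equiv0\bmod Q)$. From the digit vector $\hat z$, the server forms
$$\psi(Y)=\frac{\alpha}{(1-\beta)K'\sqrt d}\,\mathbf F\hat z.$$

**Theorem IV.1.** Let $\mathtt{SNR}\ge B^2/(3\sigma^2)$, $q=q(\ln(2B/\alpha))$ and $N\ge cd/q$. This scheme, combined with AC-SA, has error
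$$\lesssim D\alpha\sqrt{\frac d{Nq}}+LD^2\Big(\frac d{Nq}\Big)^2.$$

*Remark 1.* The hypotheses of (3) imply $\mathtt{SNR}\ge K/3\ge B^2/(3\sigma^2)$. For $\alpha=\sigma/\sqrt K$ they also give $\ln(2B/\alpha)\le\ln(2K)$, so $q\gtrsim q_0$. Thus Theorem IV.1 squares the factor $d/(Nq)$ in the smoothness term of (3). It also removes the factor $\sqrt{B/\sigma}$, the $\log\log N$ loss and the condition on $K$.

**Corollary IV.2.** In the setting of Theorem III.4, suppose also that $Nq\ge cd$, $B\le\sigma^2/(LD)$, $\mathtt{SNR}\ge B^2/\sigma^2$ and $K\ge(Nq/d)^3(\sigma/(LD))^2$. Then
$$\mathcal E^*\asymp LD^2\Big(\frac d{Nq}\Big)^2.$$

The last hypothesis says precisely that the smoothness term is at least the statistical term.

**Corollary IV.3.** Let $\kappa,\mu$ be as in Theorem III.5 and $\Lambda=\ln(2\sqrt KB/\sigma)$. Suppose $LD\le B$, $\mathtt{SNR}\ge\max\{K,B^2/\sigma^2\}$ and $d\ge(2\kappa)^c+4\ln K$. For every $N$ with $\mu\ge c\Lambda$,
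$$\frac{D\sigma}{\sqrt{K\mu}}+\frac{LD^2}{\Lambda^5\mu^2}\ \lesssim\ \mathcal E^*\ \lesssim\ \frac{D\sigma\sqrt\Lambda}{\sqrt{K\mu}}+\frac{LD^2\Lambda^2}{\mu^2}.$$

## V. Proofs

In both lower bounds, $\mathcal X$ is the ball of radius $D/2$, and channel inputs and outputs are divided by $\sigma_z$.

### A. Proof of Theorem III.4

The main step is to show that one transmission sees only a low-dimensional projection of the gradient.

**Lemma V.1.** Let $v_1,\dots,v_K\in\mathbb R^\ell$ satisfy $\sum_k\|v_k\|^2\le V^2$, where $V\ge2$. Let $H\in\mathbb R^{K\times d}$ have rows of norm at most $\rho\le1/2$. For $\|g\|\le1$, let $P_g$ be the law of $Y=\sum_k\xi_kv_k+Z$, where $Z\sim\mathcal N(0,I_\ell)$ and the $\xi_k$ are independent signs with mean vector $Hg$.

Let $0<\epsilon<1$ and $\tau=c_0\epsilon^{-2}\ell\ln V$, with $c_0$ a large universal constant. Suppose positive integers $r,M$ satisfy
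$$M^r>(5rMV\sqrt\tau)^\ell.\tag{4}$$
Then there is a subspace $E\subseteq\mathbb R^d$ of dimension at most $r+\ell$ such that, for all $\|g\|\le1$,
$$d_{\rm TV}(P_g,P_{\mathsf P_Eg})^2\lesssim\epsilon+\rho r^2M^2\tau.$$

*Proof.* For $\omega\in\mathbb R^\ell$, let $\theta_k(\omega)\in(-\pi,\pi]$ equal $2\langle\omega,v_k\rangle$ modulo $2\pi$. Define the symmetric set
$$\Omega=\{\omega:\|\theta(\omega)\|^2+\|\omega\|^2\le\tau\}.$$

*Step 1: the subspace.* We find $E$ such that
$$\operatorname{dist}(H^\top\theta(\omega),E)\le2\rho r^2M^2\tau\qquad(\omega\in\Omega).\tag{5}$$
Let $E_0=\{H^\top(\langle\omega,v_k\rangle)_k:\omega\in\mathbb R^\ell\}$ and $a(\omega)=\mathsf P_{E_0}^\perp H^\top\theta(\omega)$. If $a(\Omega)$ spans fewer than $r$ dimensions, add its span to $E_0$. Otherwise choose $\omega_1,\dots,\omega_r\in\Omega$ such that the parallelepiped spanned by the $a(\omega_i)$ has at least half the supremal volume.

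Consider the $M^r$ sums $\sum_im_i\omega_i$ with integers $0\le m_i<M$. They have norm at most $rM\sqrt\tau$. By (4) and a volume bound, two are within $1/(2V)$ of each other. Their difference is $\omega'=\sum_im_i\omega_i$, with $|m_i|<M$ and some $m_j\ne0$.

The vector
$$x=\sum_im_i\theta(\omega_i)-(2\langle\omega',v_k\rangle)_k$$
lies in $2\pi\mathbb Z^K$ and has norm at most $2rM\sqrt\tau$. Hence $\|x\|_1\le\|x\|^2/(2\pi)\le r^2M^2\tau$, and
$$\Big\|\sum_im_ia(\omega_i)\Big\|\le\|H^\top x\|\le\rho r^2M^2\tau.$$
So $a(\omega_j)$ is within $\rho r^2M^2\tau$ of $E_1=\operatorname{span}\{a(\omega_i):i\ne j\}$. Replacing $\omega_j$ by any $\omega\in\Omega$ at most doubles the volume. This proves (5) for $E=E_0+E_1$.

*Step 2: the square root of the density has its spectrum mostly in $\Omega$.* For $t\in[0,1]$, let $p_t$ be the density of $Y$ at parameter $\mathsf P_Eg+t\mathsf P_E^\perp g$, and put $u_t=\sqrt{p_t}$. Let $p_k^\pm=(u_k^\pm)^2$ be the densities given $\xi_k=\pm1$. If $T_k$ is translation by $2v_k$, then $u_k^+=T_ku_k^-$.

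Put $e_k(t)=\|u_k^+-u_k^-\|_2$. Each sign has probability at least $1/4$, and relative entropy dominates the squared $L^2$ distance between root densities. Therefore $e_k(t)^2\le8I(\xi_k;Y)$. By independence of the signs,
$$\sum_ke_k(t)^2\le8I(\xi;Y)\lesssim\ell\ln V.\tag{6}$$

Since $u_t$ lies pointwise between $u_k^-$ and $u_k^+$, we have $\|T_ku_t-u_t\|_2\le2e_k(t)$. Convexity of Fisher information gives $\|\nabla u_t\|_2^2\le\ell/4$. By Plancherel's identity,
$$\int(\|\theta(\omega)\|^2+\|\omega\|^2)\,|\hat u_0(\omega)|^2\,d\omega\lesssim\ell\ln V.$$
Define the real function $z$ by $\hat z=\hat u_0\mathbf 1_\Omega$. Then
$$\|z-u_0\|_2\le\epsilon,\qquad\|z\|_2\le1,\qquad\|T_kz-z\|_2\le2e_k(0).$$

*Step 3: interpolation.* Let $\Psi(a,b)=a^2b^2/(a^2+b^2)$. It is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Also $|\partial_b\Psi|\le2|b|$.

Put $\Phi(t)=\int\Psi(u_t,z)$, $\phi=z^4/(p_t+z^2)^2$ and $w=H\mathsf P_E^\perp g$. Then $\|w\|_\infty\le\rho$ and
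$$\Phi'(t)=\frac12\sum_kw_k\int\phi\,(p_k^+-p_k^-).$$

Write $\bar e_k=e_k(t)+e_k(0)$. As a function of $(u_t,z)$, $\phi$ is smooth away from the origin and homogeneous of degree zero. Thus
$$|T_k^{-1}\phi-\phi|\lesssim\frac{|T_k^{-1}u_t-u_t|+|T_k^{-1}z-z|}{u_t}.$$
Moreover $p_k^-\le4p_t$ gives $|p_k^--p_t|\le3u_t|u_k^+-u_k^-|$. By Cauchy–Schwarz,
$$\int\phi\,(p_k^+-p_k^-)-\int\phi\,(T_kp_t-p_t)=\int(T_k^{-1}\phi-\phi)(p_k^--p_t)=O(\bar e_k^2).$$

Next expand the identity $\int\Psi(T_ku_t,T_kz)=\int\Psi(u_t,z)$ to first order. Since $\partial_a\Psi=2u_t\phi$, this gives
$$\int\phi\,(T_kp_t-p_t)=-\int\partial_b\Psi(u_t,z)\,(T_kz-z)+O(\bar e_k^2).$$
Summing over $k$ and using (6),
$$|\Phi'(t)|\lesssim\Big\|\sum_kw_k(T_kz-z)\Big\|_2+\rho\tau.$$
On $\Omega$, the Fourier multiplier $\sum_kw_k(e^{-i\theta_k}-1)$ has modulus at most $|\langle w,\theta\rangle|+\rho\tau/2$. So (5) gives $|\Phi'(t)|\lesssim\rho r^2M^2\tau$.

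Replacing $z$ by $u_0$ changes each $\Phi(t)$ by at most $4\epsilon$. Finally,
$$\int\Psi(u_0,u_0)-\int\Psi(u_1,u_0)=\frac14\int\frac{(p_1-p_0)^2}{p_1+p_0}\ge\frac12d_{\rm TV}(p_0,p_1)^2.\qquad\blacksquare$$

We now prove the theorem. Put $A=\sigma/(LD)$ and note that $N\le d^2$. Let $f$ be any function in Theorem III.2 with $R=D/2$, so that $\|\nabla f\|\le LD$ on $\mathcal X$.

Client $k$ draws a uniform index $i_k\in[d]$ and a sign $\xi_k$ with mean $d\,\partial_{i_k}f(x)/\sigma$. Its estimate is $\sigma\xi_k$ times the $i_k$-th basis vector. This oracle is admissible.

Given $U$, the past outputs and the indices, each codeword has the form $o_k+\xi_kv_k$, where $o_k,v_k$ do not depend on $f$. Up to a known shift, we are in the setting of Lemma V.1, with $g=\nabla f(x)/(LD)$ and $\rho=d/A$. Choose
$$\epsilon=A^{-1/8},\quad M=\lceil A^{1/8}\rceil,\quad V^2=4A(1+\mathtt{SNR}),\quad r=\Big\lceil c_1\ell\Big(1+\frac{\ln(1+\mathtt{SNR})}{\ln A}\Big)\Big\rceil.$$
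Since $\operatorname{Var}\xi_k\ge3/4$, the power constraint gives $\mathbb E\sum_k\|v_k\|^2\le\frac43\ell\,\mathtt{SNR}$. Hence $\sum_k\|v_k\|^2\le V^2$ in all rounds, except with probability $N/A$.

If $r+\ell\ge d$, take $E=\mathbb R^d$. Otherwise $r,\ell<d$ and $\ln V\lesssim d\ln A$, so $\tau\lesssim d^2A^{1/4}\ln A$. Then (4) holds for a large universal $c_1$. The lemma bounds the squared total variation by a constant times
$$A^{-1/8}+d^5A^{-1/2}\ln A\lesssim A^{-1/8}.$$

An algorithm with access to function values can now simulate the protocol. In each round it draws the indices, finds $E$, measures $\mathsf P_Eg$ and samples the output from the shifted law $P_{\mathsf P_Eg}$. Finite differences give $\mathsf P_Eg$ to arbitrary accuracy from $2\dim E$ values. Rounding the $v_k$ to rational vectors makes the choice of $E$ measurable at arbitrarily small cost. If the bound $V$ fails, the algorithm stops and outputs $0$.

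The simulation uses at most $2T\min\{d,r+\ell\}\lesssim Nq$ values. Its output is within $O(d^2A^{-1/16})$ of the protocol's output in total variation.

By Theorem III.2 and $d\le Nq\le d^2/c$, the simulation has error $\gtrsim LD^2(d/(Nq))^2\ge LD^2/d^2$ on some $f$. Every point of $\mathcal X$ has error at most $LD^2$. Since $A\ge(2d)^c$, the protocol has at least half the error of the simulation on this $f$. ∎

### B. Tools for Theorem III.5

We use the following standard fact. Let $G$ have Gaussian law $\gamma$, and let an observation $\Theta$ have likelihood $\mathcal L(G)$. Suppose a procedure reads $\Theta$ and makes finitely many adaptive linear measurements of $G$. Given $\Theta$ and the answers, the unmeasured orthogonal component of $G$ has density proportional to $\mathcal L$ with respect to its Gaussian law. For $\Theta$ independent of $G$ this is successive Gaussian conditioning, and Bayes' rule gives the general case.

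The next lemma is a variant of the Otto–Villani argument [15].

**Lemma V.2.** Let $\gamma=\mathcal N(0,I/n)$ on a Euclidean space. Let $X$ have density proportional to $\mathcal L$ with respect to $\gamma$, where $\mathcal L$ is smooth, positive and bounded, with gradient of polynomial growth. For any norm $|\cdot|$, there is a coupling of $X$ with $X'\sim\gamma$ such that
$$\mathbb E|X-X'|\le\mathbb E|n^{-1}\nabla\ln\mathcal L(X)|.$$

*Proof.* Normalize $\int\mathcal L\,d\gamma=1$, and let $\Phi$ be 1-Lipschitz for $|\cdot|$. Let $Z,Z_\theta\sim\gamma$ have correlation $\theta$. The Gaussian covariance identity gives
$$\mathbb E\Phi(X)-\int\Phi\,d\gamma=\frac1n\int_0^1\mathbb E\langle\nabla\Phi(Z_\theta),\nabla\mathcal L(Z)\rangle\,d\theta\le\frac1n\int|\nabla\mathcal L|\,d\gamma.$$
Apply Kantorovich–Rubinstein duality. ∎

**Lemma V.3.** Let $\Delta_1,\dots,\Delta_T$ be square matrix martingale differences with $\sum_t\mathbb E\|\Delta_t\|_F^8\le R^4/T^3$. After each $\Delta_t$, an independent coin, included in the filtration, marks $t$ with probability $\min\{1,k/T\}$, where $k\ge1$. Let $H_t,H_t'$ be increasing adapted subspaces that contain, respectively, the column and row spaces of $\Delta_t$ whenever $t$ is marked. Then
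$$\mathbb E\Big\|\mathsf P_{H_T}^\perp\Big(\sum_t\Delta_t\Big)\mathsf P_{H_T'}^\perp\Big\|\lesssim\sqrt R\,k^{-1/8}.$$

*Proof.* If $T\le k$, the matrix is zero. Otherwise it is a compression of $\sum_t\tilde\Delta_t$, where $\tilde\Delta_t=\mathsf P_{H_{t-1}}^\perp\Delta_t\mathsf P_{H_{t-1}'}^\perp$ are again martingale differences.

Put $a_t=\|\Delta_t\|_F^2$ and $X_t=\tilde\Delta_t\tilde\Delta_t^\top$. Let $\Pi_t$ project onto the column space of $\mathsf P_{H_{t-1}}^\perp\Delta_t$, so that $X_t\preceq a_t\Pi_t$. For $i<t$, put $b_{it}=\operatorname{tr}(X_i\Pi_t)/a_i\in[0,1]$, with $0/0=0$.

The marked $\Pi_t$ are mutually orthogonal. So, for each $i$, the sum of $b_{it}$ over marked $t$ is at most one. Coin $t$ is independent of $b_{it}$, and hence $\mathbb E\sum_{i<t}b_{it}\le T^2/k$.

We have $\operatorname{tr}(X_iX_t)\le a_ia_tb_{it}$ and $\mathbb E(\sum_ta_t^2)^2\le R^4/T^2$. Two applications of Cauchy–Schwarz give
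$$\mathbb E\Big\|\sum_tX_t\Big\|_F^2\le\mathbb E\Big[\Big(\sum_ta_t^2\Big)\Big(1+\Big(2\sum_{i<t}b_{it}\Big)^{1/2}\Big)\Big]\le\frac{3R^2}{\sqrt k}.$$
The same holds for $\sum_t\tilde\Delta_t^\top\tilde\Delta_t$. The Pisier–Xu inequality [16] for the Schatten 4-norm states that
$$\mathbb E\Big\|\sum_t\tilde\Delta_t\Big\|_{S_4}^4\lesssim\mathbb E\Big\|\sum_t\tilde\Delta_t\tilde\Delta_t^\top\Big\|_F^2+\mathbb E\Big\|\sum_t\tilde\Delta_t^\top\tilde\Delta_t\Big\|_F^2.$$
The Schatten 4-norm dominates the operator norm, and the lemma follows. ∎

### C. Difficult functions for Theorem III.5

Choose a small universal $\delta$, and then a large universal $c_1$. Set
$$s=3\lceil c_1\ln(2\mu)\rceil,\quad n=\Big\lfloor\frac d{s+1}\Big\rfloor,\quad J=\Big\lceil\frac{3s\mu}\delta\Big\rceil,\quad b=\frac1{80s\sqrt J},\quad\tau=\frac b{4J}.$$
Then $\tau\ge6\cdot2^{-s}$, and $J2^{-s}$ is below any prescribed constant. By the hypothesis on $d$, we may assume $n\ge\kappa^4e^{c_2s}$ for a universal $c_2$ chosen last.

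Write $x=(x^0,\dots,x^s)$ with $x^a\in\mathbb R^n$, ignoring leftover coordinates. Let $G_1,\dots,G_s\in\mathbb R^{n\times n}$ and $u_1,\dots,u_J\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Put $v_j=G_s\cdots G_1u_j$ and $r_a(x)=x^{a-1}-G_a^\top x^a$. Define
$$F(x)=\frac12\sum_{a=1}^s\|r_a(x)\|^2+\frac12\big(b-\langle u_1,x^0\rangle\big)_+^2+\frac12\sum_{i<J}\big(\langle v_i,x^s\rangle-\langle u_{i+1},x^0\rangle-2\tau\big)_+^2.$$
This function is convex. Let $F_j$ keep only the terms $i<j$ of the last sum. Then $\nabla F(x)=\nabla F_j(x)$ whenever
$$|\langle v_i,x^s\rangle|\le\tau\quad(i\ge j),\qquad|\langle u_i,x^0\rangle|\le\tau\quad(i>j).\tag{7}$$

**Lemma V.4.** With probability at least $0.98$, the function $F$ is 20-smooth, vanishes at a point of the unit ball, and satisfies $F(x)\ge b^2/(24Js)$ whenever $\langle v_J,x^s\rangle\le\tau$.

*Proof.* Apply Gaussian concentration one layer at a time. With probability at least $0.99$, all $\|G_a\|\le3$, and for each $0\le a\le s$ the Gram matrix of $(G_a\cdots G_1u_j)_j$ is entrywise within $1/(8J^2)$ of the identity. The quadratic part of $F$ is then 16-smooth and the remainder is 4-smooth.

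Put $w_a=G_a\cdots G_1\sum_ju_j$, so that $J/2\le\|w_a\|^2\le2J$. Define $y^s=w_s$ and $y^{a-1}=G_a^\top y^a$. Then all $r_a(y)$ vanish, and $\langle u_j,y^0\rangle=\langle v_j,y^s\rangle$ is within $1/(8J)$ of one. It follows that $F(2by)=0$.

To bound $y$, condition only on $w_0,\dots,w_s$. The matrices $G_a\mathsf P_{w_{a-1}}^\perp$ remain independent Gaussians, and $\langle w_a,y^a\rangle=\|w_s\|^2$. Hence
$$\mathbb E[\|y^{a-1}\|^2\mid w]\le\frac{\|w_s\|^4}{\|w_{a-1}\|^2}+\mathbb E[\|y^a\|^2\mid w].$$
The first term is at most $8J$ when the $w_a$ have the norms above. By Markov's inequality, $\|y\|^2\le800J(s+1)^2$ outside a further event of probability $0.01$. This gives $\|2by\|\le1$.

Finally, telescoping gives
$$b-\langle v_J,x^s\rangle=\big(b-\langle u_1,x^0\rangle\big)+\sum_{i<J}\big(\langle v_i,x^s\rangle-\langle u_{i+1},x^0\rangle\big)+\sum_a\langle w_{a-1},r_a(x)\rangle.$$
If $\langle v_J,x^s\rangle\le\tau$, Cauchy–Schwarz yields $b/2=b-2J\tau\le\sqrt{2F(x)}\sqrt{3Js}$. ∎

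On this event we use $f(x)=\frac{LD^2}{160}F(2x/D)$, which is $L$-smooth with $\|\nabla f\|\le B/2$ on $\mathcal X$. The clients observe
$$\hat g_k=\nabla f(x)+\frac\sigma{4\sqrt d}\,\zeta_k\mathbf 1\{\|\zeta_k\|\le2\sqrt d\},\qquad\zeta_k\sim\mathcal N(0,I_d).$$
This oracle is admissible. From now on we work with $F$ on the unit ball. In these units the untruncated noise is $\nu\zeta_k/\sqrt d$, where $\nu=20\sigma/(LD)$ and $K/\nu^2\le\kappa$.

### D. Proof of Theorem III.5

Treat the output as query $T+1$, and divide the queries into phases of length
$$h=1+\Big\lfloor\frac{\delta d}{\ell(C+s)}\Big\rfloor.$$
Then $h-1\le2\delta n$. Also $T/h\le\min\{N,N(C+s)/(\delta d)\}\le2s\mu/\delta$, so there are at most $J$ phases.

We analyze an *auxiliary run*, defined for all $G$ and $u$, which differs from the real run in three ways:

- Phase $j$ uses $F_j$ in place of $F$.
- The gradient noise is not truncated.
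- An output that would push $\sum_t\|Y_t\|^2$ above $20T\ell(1+K\,\mathtt{SNR})$ is replaced by a symbol $\bot$ of norm zero. The protocol is extended arbitrarily to such transcripts.

**Lemma V.5.** In the auxiliary run, all queries of phase $j$ satisfy (7), except with probability $O(2^{-s})$.

The theorem follows from this lemma. Drive both runs by the same randomness. Truncation occurs with probability at most $KTe^{-d/2}\le0.01$. The real run exceeds the energy cap with probability at most $0.05$. By Lemma V.5, condition (7) fails in some phase with probability at most $0.01$.

Outside these events and the failure event of Lemma V.4, the runs coincide by induction on time. The output then has $\langle v_J,x^s\rangle\le\tau$. Averaged over admissible instances, the error is therefore
$$\gtrsim\frac{LD^2b^2}{Js}\asymp\frac{LD^2}{\mu^2s^5}.$$

*Proof of Lemma V.5.* Call an event *negligible* if it has probability $O(2^{-s})$. The events $\max_a\|G_a\|>3$ and $\|u_j\|>2$ are negligible.

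*Step 1: the score of a transmission.* Let $\lambda$ put mass $1/2$ on $\bot$ and mass $1/2$ on the product Cauchy law on $\mathbb R^\ell$. For every input, the output density with respect to $\lambda$ is at most $e^{\iota(y)}$, where
$$\iota(y)=\ell\ln(e^3+3\|y\|^2/\ell).$$
The functions $\ln(e^3+x)$ and $\ln^4(e^3+x)$ are concave for $x\ge0$. So the energy cap gives, on every transcript,
$$\sum_t\iota(Y_t)^4\lesssim T(\ell C)^4,\qquad\sum_{t\in I}\iota(Y_t)\lesssim(h-1)\ell(C+s)\le\delta d\quad\text{if }|I|\le h-1.\tag{8}$$
The second bound uses $T/(h-1)\le2J$ for $h\ge2$, and $\ln J\le s$.

Let $p_t(y\mid g)$ be the density of $Y_t$ given the past and $U$, when the true gradient is $g$. Let $\beta_t=\nabla_g\ln p_t(Y_t\mid g)$, evaluated at the actual gradient. With $\bar\zeta=K^{-1/2}\sum_k\zeta_k$, differentiating the Gaussian density gives
$$\beta_t=\frac{\sqrt{Kd}}\nu\,m_t,\qquad m_t=\mathbb E[\bar\zeta\mid Y_{\le t},G,u,U].$$
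Thus the $\beta_t$ are martingale differences given $(G,u,U)$.

The posterior of $\bar\zeta$ has density at most $e^{\iota(Y_t)}/p_t(Y_t\mid g)$ with respect to its standard Gaussian prior. The squared norm of its mean is at most twice its relative entropy, so
$$\|m_t\|^2\le2\iota(Y_t)+2\ln\frac1{p_t(Y_t\mid g)}.$$
The last logarithm exceeds $z$ with conditional probability at most $e^{-z}$. Jensen's inequality also gives $\mathbb E[\|m_t\|^8\mid G]\lesssim d^4$. Using (8) and $T\min\{\ell C,d\}\le d\mu$, we get
$$\sum_t\mathbb E[\|\beta_t\|^8\mid G]\lesssim(\kappa\mu d^2)^4/T^3.$$

Holding the $v_i$ fixed, $n^{-1}$ times the gradient of $\ln p_t$ with respect to $G_a$ is
$$\Delta_{t,a}=-\frac1n\big(\beta_t^a\,r_a(x_t)^\top+x_t^a\,r_a(\beta_t)^\top\big).\tag{9}$$
Its Frobenius norm is at most $2(1+\|G_a\|)\|\beta_t\|/n$. These martingale differences therefore satisfy the moment hypothesis of Lemma V.3 with $R\lesssim\kappa\mu s^2$.

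*Step 2: neutralizing the earlier phases.* We maintain subspaces $H_0,\dots,H_s$ with $G_a^\top H_a\subseteq H_{a-1}$. We reveal $G_a$ on $H_{a-1}$ and $G_a^\top$ on $H_a$.

To *insert* a vector $x$, go through $a=s,\dots,0$, adding $x^a$ to $H_a$ and, for $a\ge1$, adding $G_a^\top H_a$ to $H_{a-1}$. This uses adaptive linear measurements and raises each dimension by at most $s+1$. Afterwards $r_a(x)\in H_{a-1}$, and both $r_a(x)$ and $G_ar_a(x)$ are known.

First, for each $i<j$, insert $u_i,G_1u_i,\dots,v_i$ successively, each in its own block. Then go through the times before phase $j$, marking each with probability $\min\{1,k/T\}$, where $k=\lceil\kappa^4e^{c_3s}\rceil$. At a marked time, insert $x_t$. This determines the gradient at that time, and hence $\beta_t$. Insert $\beta_t$ as well. By (9), $H_a$ and $H_{a-1}$ now contain the column and row spaces of $\Delta_{t,a}$.

Let $\mathcal O$ consist of $U$, $u_1,\dots,u_{j-1}$, the earlier outputs, the marks and the revealed answers. The unrevealed parts of the matrices are
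$$\tilde G_a=\mathsf P_{H_a}^\perp G_a\mathsf P_{H_{a-1}}^\perp=G_a\mathsf P_{H_{a-1}}^\perp.$$
Given $\mathcal O$, their density with respect to the Gaussian law is proportional to $\mathcal L=\prod_tp_t$, where the product is over earlier phases. Each factor is a Gaussian smoothing of a bounded function, evaluated at a polynomial in $G$, so $\mathcal L$ has the regularity required in Lemma V.2.

The vectors $v_1,\dots,v_{j-1}$ are fixed by $\mathcal O$. Hence the $a$-th block of $n^{-1}\nabla\ln\mathcal L$ is $\mathsf P_{H_a}^\perp(\sum_t\Delta_{t,a})\mathsf P_{H_{a-1}}^\perp$. For large $c_3$, Lemma V.3 gives
$$\mathbb E\max_a\|n^{-1}\nabla_{\tilde G_a}\ln\mathcal L\|\le32^{-s}.\tag{10}$$

For large $c_2$, we also have
$$\mathbb E\dim H_a\le(s+1)\big((s+1)J+2k\big)\le100^{-s}n.$$
The vector $u_j$ is independent of $(\mathcal O,G)$. Therefore, outside a negligible event,
$$\|v_j-\tilde G_s\cdots\tilde G_1u_j\|\le3^s\|\mathsf P_{H_0}u_j\|\le2^{-s}.\tag{11}$$

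*Step 3: the part of the product seen in phase $j$ is small.* Let $S_a$ be the span of $\mathsf P_{H_a}^\perp x_t^a$ over all but the last query of phase $j$. Then $\dim S_a\le2\delta n$. Define
$$R_a=S_{a-1}+\tilde G_a^\top S_a,\qquad A_a=\tilde G_a\mathsf P_{R_a}.$$
We claim that, outside a negligible event,
$$\|A_s\cdots A_1\|\le2^{-s}.\tag{12}$$

Let the columns of $E_a$ be an orthonormal basis of $S_a$. Split the layers into $s/3$ consecutive triples. Call a triple *$\epsilon$-good* for matrices $W$ if each of
$$E_i^\top W_iE_{i-1},\quad E_i^\top W_iW_i^\top E_i-I,\quad E_{i+1}^\top W_{i+1}W_iE_{i-1},\quad E_{i+1}^\top W_{i+1}W_iW_i^\top E_i$$
has norm at most $\epsilon$ whenever the $W$-indices lie in that triple. Here $\epsilon$ is a small universal constant, chosen before $\delta$.

By (10) and Lemma V.2, we can couple $\tilde G$ with matrices $W$ that are exactly Gaussian given $\mathcal O$. Outside a negligible event, $\max_a\|\tilde G_a-W_a\|\le16^{-s}$. We construct this coupling before phase $j$ is run. We may also assume $\dim H_a\le\epsilon n/10$ for all $a$.

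Fix $\mathcal O$ and deterministic subspaces $S_a$. Tested against fixed unit vectors, each displayed matrix exceeds $\epsilon/2$ with probability $O(e^{-c\epsilon^2n})$, by Gaussian and chi-square tail bounds. A pair of $1/4$-nets has at most $9^{4\delta n}$ elements. For small $\delta$, a triple thus fails to be $\epsilon$-good with probability at most $e^{-c'n}$.

Different triples are independent. So more than half of them fail with probability at most $2^se^{-c'ns/6}\le e^{-c''d}$, where $c''$ depends only on $\epsilon$.

The actual $S_a$ are functions of $\mathcal O$ and of at most $h-1$ new outputs. Given $(\mathcal O,G,W,u)$, these outputs have density at most $e^{c\delta d}$ with respect to a power of $\lambda$, by (8). The failure probability for the actual subspaces is therefore at most $e^{c\delta d-c''d}$. This is negligible for small $\delta$.

So at least half of the triples are $2\epsilon$-good for $\tilde G$. In such a triple, put $M_i=[E_{i-1},\ \tilde G_i^\top E_i]$. Then $M_i^\top M_i=I+O(\epsilon)$, so $\mathsf P_{R_i}=M_iM_i^\top+O(\epsilon)$. Furthermore,
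$$M_{i+1}^\top\tilde G_iM_i=\begin{pmatrix}0&I\\0&0\end{pmatrix}+O(\epsilon).$$
Two consecutive matrices of this form have product $O(\epsilon)$. Hence the product of the three $A_i$ has norm $O(\epsilon)$. In any other triple it has norm at most $27$. A small choice of $\epsilon$ gives (12).

*Step 4: the unseen part cannot be predicted.* Extend $\mathcal O$ to $\mathcal O'$ by revealing $u_j$, the outputs before the last query of the phase, $\tilde G_a^\top$ on $S_a$, and then $\tilde G_a$ on $R_a$. Now $\mathcal O'$ determines the $A_a$ and all queries of the phase. The unrevealed components are
$$\tilde G_a-A_a=\mathsf P_{S_a}^\perp\tilde G_a\mathsf P_{R_a}^\perp.$$

For every query of the phase except the last, $\mathsf P_{H_{a-1}}^\perp r_a(x_t)\in R_a$. Thus $\nabla F_j(x_t)$ is determined by $\mathcal O'$, and the likelihood of the new outputs does not depend on the unrevealed components. Their density is still proportional to $\mathcal L$, and its score is a compression of the score in (10).

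Apply Lemma V.2 again. We obtain matrices $G_a'$ such that, given $\mathcal O'$, the $G_a'-A_a$ are independent compressions of matrices with independent $\mathcal N(0,1/n)$ entries. Outside a negligible event, $\max_a\|G_a'-\tilde G_a\|\le16^{-s}$, and then
$$\|G_s'\cdots G_1'-\tilde G_s\cdots\tilde G_1\|\le s4^s16^{-s}\le2^{-s}.\tag{13}$$

For a query $x$ of the phase, write
$$\langle x^s,(G_s'\cdots G_1'-A_s\cdots A_1)u_j\rangle=\sum_a\big\langle A_{a+1}^\top\cdots A_s^\top x^s,\ (G_a'-A_a)\,G_{a-1}'\cdots G_1'u_j\big\rangle.$$
Given $\mathcal O'$ and $G'_{<a}$, the $a$-th term is a centered Gaussian. Its standard deviation is at most $n^{-1/2}$ times the product of the norms of the two vectors surrounding $G_a'-A_a$. A union bound over $a$ and the at most $n$ queries shows that, outside a negligible event, all these sums have modulus at most $2s4^sn^{-1/4}\le2^{-s}$.

Combining this with (11), (12) and (13) gives
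$$|\langle v_j,x^s\rangle|\le6\cdot2^{-s}\le\tau.$$

Finally, for $i>j$, the vector $u_i$ is independent of $G$ and of the queries of phase $j$. So $\langle u_i,x^0\rangle$ and $\langle v_i,x^s\rangle$ are conditionally centered Gaussians, with variance at most $9^s/n$ when all $\|G_a\|\le3$. A union bound gives the rest of (7). ∎

### E. Proof of Theorem IV.1

Put $\Lambda=\ln(2B/\alpha)$. Since $K'\le2(B/\alpha)^2$, we have $\ln w\lesssim\Lambda$.

If $\mathtt{SNR}<w^{16}$, then $q\lesssim1$ and $\ell=d\lesssim d/q$. The analog estimate is unbiased, with mean square error at most $\sigma^2/K+B^2/(K\,\mathtt{SNR})\le4\alpha^2$.

Otherwise $\ell=\lceil2d/p\rceil\lesssim d/q$. We have $Q\le2\,\mathtt{SNR}^{1/16}$ and $K'\le w\le\mathtt{SNR}^{1/16}$. The constellation spacing is therefore at least $\sigma_z\mathtt{SNR}^{1/4}\ge\sigma_zw^4$. Chebyshev's inequality gives $\beta\le8w^{-8}$.

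The rounding error $e$ is independent of the messages and the multiplier. Dividing a nonzero residue by the multiplier gives a uniform nonzero residue. So the decoded residue is a mixture of the correct residue, with weight $1-\beta$, and a uniform residue, with weight $\beta$.

The map from residues to digits is odd, so a uniform residue contributes mean zero. Each entry of $\hat z/(1-\beta)$ is thus unbiased for the corresponding integer sum, with conditional variance $\lesssim\beta W^2\lesssim1$.

Adding the rounding and sampling errors, $\psi(Y)$ is unbiased with mean square error $\lesssim\alpha^2+\sigma^2/K'\lesssim\alpha^2$. In both cases, apply Lemma III.3 with $T=\lfloor N/\ell\rfloor$. ∎

### F. Proofs of the corollaries

For Corollary IV.2, the lower bound is Theorem III.4. For the upper bound take $\alpha=LD(d/(Nq))^{3/2}$, which lies in $[\sigma/\sqrt K,B]$. The hypotheses give $\ln(2B/\alpha)\le3\ln(\sigma/(LD))$. So Theorem IV.1 applies with a value of $q$ at least one third as large.

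For Corollary IV.3, $\mathtt{SNR}\ge K$ gives $C\asymp\ln(1+\mathtt{SNR})$, and hence $Nq(\Lambda)/d\gtrsim\mu/\Lambda$. The upper bound is Theorem IV.1 with $\alpha=\sigma/\sqrt K$. The first term of the lower bound is (2). If $\mu^3\ge\kappa$, that term is already at least $LD^2/\mu^2$. Otherwise Theorem III.5 applies, and $\ln(2\mu)\lesssim\Lambda$. ∎

## VI. Conclusion

We reduced the smoothness term in over-the-air optimization from $LD^2d/(Nq)$ to $LD^2(d/(Nq))^2$. The new term is optimal up to constants for sufficiently noisy clients, and up to logarithms in sufficiently high dimension.

Our lower bounds do not cover the range between these two regimes, exact gradients, or clients that remember earlier estimates. Corollary IV.3 also leaves a factor $\sqrt\Lambda$ in the statistical term.
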